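\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,parskip,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{mainthm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\step}{\mathsf{Step}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof for Distributionally Robust Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manoj and Patel proved that group distributionally robust least squares, with $m$ groups and stacked design matrix $A$, can be solved to within a factor $1+\eps$ using $\widetilde O(\min\{\rank(A),m\}^{1/3}\eps^{-2/3})$ linear-system-solves in matrices $A^\top BA$ with $B$ block-diagonal. We give a short, self-contained proof of their theorem, with a slightly smaller logarithmic factor. The key fact is that a single regularized Newton step on a suitable surrogate either reaches a prescribed level set or lowers a simple potential by a constant. The exponent $2/3$ then follows by counting steps. The proof needs no third derivatives, ball oracles, proximal subproblems or Monteiro--Svaiter acceleration, and it replaces block Lewis weights by a doubling rule.
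\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that one linear model $x\in\R^d$ has to serve $m$ groups, where group $i$ has $n_i\ge1$ examples with design matrix $A_i\in\R^{n_i\times d}$ and responses $b_i\in\R^{n_i}$. A model with small average error can still be poor for some groups. The \emph{group distributionally robust} objective guards against this by minimizing the error of the worst-off group:
\begin{equation}\label{eq:objective}
    \opt\coloneqq\min_{x\in\R^d}F(x),\qquad F(x)\coloneqq\max_{i\in[m]}\frac1{n_i}\norm{A_ix-b_i}_2^2 .
\end{equation}
When every $n_i=1$, this is $\ell_\infty$ regression. Let $n=\sum_in_i$, and let $A\in\R^{n\times d}$ and $b\in\R^n$ be the stacked data. The main theorem of Manoj and Patel \cite[Theorem~1]{MP26} states that $\sqrt F$ can be minimized to within a factor $1+\eps$ using
\begin{equation}\label{eq:MP}
    O\left(\frac{\min\{\rank(A),m\}^{1/3}}{\eps^{2/3}}\left(\log^{14/3}\Big(\frac{n\log m}{\eps}\Big)+\log m\right)\right)
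\end{equation}
linear-system-solves. Their proof has three substantial parts.

\paragraph{Hessian stability.} The objective is replaced by a softmax of smoothed norms. A composition lemma for third derivatives shows that this surrogate is quasi-self-concordant, so that its Hessian is stable on small balls.

\paragraph{Ball acceleration.} Three nested algorithms are imported from \cite{CJJ+20}. A constrained Newton method minimizes the surrogate over a ball, a bisection turns this into a Monteiro--Svaiter oracle, and an accelerated proximal method \cite{MS13} calls that oracle.

\paragraph{Block Lewis weights.} The balls are taken in a norm given by block Lewis weights, whose computation is imported from \cite{MO25}.

We show that the theorem has an elementary proof that relies on none of these results.

\subsection{Our Results}

We exclude the trivial cases $A=0$ and $m=1$ (ordinary least squares).

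\begin{mainthm}[Robust regression]\label{thm:main}
Let $0<\eps\le1$. Algorithm~\ref{alg:main} returns $\widehat x$ with $F(\widehat x)\le(1+\eps)\opt$, and so
\[
    \max_{i\in[m]}\frac1{\sqrt{n_i}}\norm{A_i\widehat x-b_i}_2\le(1+\eps)\min_{x\in\R^d}\max_{i\in[m]}\frac1{\sqrt{n_i}}\norm{A_ix-b_i}_2 .
\]
It is deterministic, and it uses $\lceil\log_2m\rceil$ leverage score computations followed by
\begin{equation}\label{eq:ours}
    O\left(\frac{\min\{\rank(A),m\}^{1/3}}{\eps^{2/3}}\,\log^2(m)\,\log^2\Big(\frac m\eps\Big)\right)
\end{equation}
linear-system-solves in matrices $A^\top BA$, where $B$ is block-diagonal with $i$th block of size $n_i\times n_i$. A randomized variant computes no leverage scores, always meets the same guarantee, and uses \eqref{eq:ours} solves in expectation.
\end{mainthm}

Since $m\le n$, the bound \eqref{eq:ours} implies \eqref{eq:MP}. The proof is completed in Section~\ref{sec:robust}, and Table~\ref{table:compare} compares it with the original one.

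\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & \textbf{\cite{MP26}} & \textbf{This paper}\\
\midrule
Geometry & block Lewis weights \cite{MO25} & weight doubling (Lemma~\ref{lem:weights})\\
Calculus & quasi-self-concordance & scalar inequalities (Lemma~\ref{lem:models})\\
One iteration & ball oracle and bisection \cite{CJJ+20} & one linear system (Lemma~\ref{lem:step})\\
Acceleration & Monteiro--Svaiter \cite{MS13,CJJ+20} & counting steps (Lemma~\ref{lem:accelerate})\\
Logarithmic factor & $\log^{14/3}$ & $\log^4$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Everything in the last column is proved here.}\label{table:compare}
\end{table}

\begin{remark}[Conventions]
As in \cite{MP26}, arithmetic is exact. The restriction on $\eps$ is implicit there, since that proof treats $(1+\eps)^{2/3}$ as a constant. The weights used in \cite{MP26} also come from rounds of leverage score computations, which are charged as $O(\log m)$ solves. Our randomized variant is needed only under the stricter accounting in which a solve has a single right-hand side.
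\end{remark}

\subsection{Prior Results, Connections, and Open Problems}

\paragraph{Regression and Lewis weights.} The plan of accelerating a Newton method in a Lewis weight geometry is due to Jambulapati, Liu and Sidford \cite{JLS22} for $\ell_\infty$ regression, and to \cite{MP26} for groups. We keep this plan. For $\ell_\infty$ regression, Ene, Nguyen and Vladu \cite{ENV25} give a simple reweighting method with the weaker bound $\widetilde O(d^{1/3}/\eps+1/\eps^2)$. Our weights come from a monotone version of the iterations in \cite{CCLY19,MO25}, in the spirit of Clarkson's reweighting \cite{Cla95}. Estimating leverage scores by random projection is from \cite{SS11}.

\paragraph{Accelerated Newton methods.} The exponent $2/3$ originates in \cite{CJJ+20}. The outer bisection was later removed by damping the momentum \cite{CHJ+22,CJJS24}. For quasi-self-concordant functions, Doikov \cite{Doi23} obtains the same exponent without a ball oracle, by running an inner Newton method inside the contracting proximal method of \cite{DN20}. These methods all solve an inner problem in each iteration. The closest algorithm to ours in form is that of \cite{Doi26}, which combines momentum with one regularized Newton step per iteration. It has rate $O(1/T^3)$ for Lipschitz Hessians, which on the softmax surrogate gives $\widetilde O(\sqrt d/\eps)$ solves.

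\paragraph{Level methods.} Aiming at a target value while tracking the distance to a point below that value goes back to Polyak \cite{Pol69} and to level methods \cite{LNN95}. Lan \cite{Lan15} combined this with Nesterov's momentum \cite{Nes83} and with phases that shrink the optimality gap. We borrow that structure, along with the terms \emph{serious} and \emph{null} from bundle methods. Regularizing in proportion to the remaining error is familiar from the Levenberg--Marquardt method \cite{YF01}, and balancing two kinds of steps recalls width reduction \cite{CKM+11}. To our knowledge, the one-step potential inequality (Lemma~\ref{lem:step}) and the resulting derivation of the exponent $2/3$ (Lemma~\ref{lem:accelerate}) are new.

\paragraph{Open problems.} We do not treat the second theorem of \cite{MP26}, on objectives between the average and the maximum. Nor do we address their question of whether the dependence on $1/\eps$ in \eqref{eq:MP} can be made polylogarithmic, at the price of a larger power of the rank.

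\subsection{Paper Outline}

Section~\ref{sec:overview} explains the argument and states the algorithm. Section~\ref{sec:weights} constructs the weights, Section~\ref{sec:step} analyzes one Newton step, and Section~\ref{sec:accelerate} adds momentum. Section~\ref{sec:robust} proves Theorem~\ref{thm:main}.

\section{Technical Overview}\label{sec:overview}

\paragraph{Notation.} We absorb $1/\sqrt{n_i}$ into $A_i$ and $b_i$, so that $F(x)=\max_i\norm{A_ix-b_i}_2^2$. We assume $\rank(A)=d$; otherwise, work in the row space of $A$ and read inverses as pseudoinverses. Let $\xstar$ minimize $F$. Logarithms are natural unless a base is shown, and $\norm h_M=\sqrt{h^\top Mh}$. Given positive weights $w_1,\dots,w_m$ and parameters $c>0$ and $p\ge2$, define
\begin{equation}\label{eq:surrogate}
    f(x)\coloneqq\sum_{i=1}^m\big(c+\norm{A_ix-b_i}_2^2\big)^p,\qquad
    M\coloneqq\sum_{i=1}^mw_iA_i^\top A_i,\qquad
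    Q\coloneqq\frac{16p^2}{c}M .
\end{equation}
A norm without a subscript is always $\norm\cdot_Q$. The surrogate $f$ is positive and convex, and
\begin{equation}\label{eq:sandwich}
    (c+F(x))^p\le f(x)\le m\,(c+F(x))^p .
\end{equation}
So when $c\approx\opt$ and $p\approx\log(m)/\eps$, it is enough to find $x$ with $f(x)\le2f(\xstar)$.

\subsection{One Newton Step}

Suppose we are at $y$ and wish to reach the level set $\{f\le\ell\}$. We take a Newton step $h$, regularized in proportion to the gap $f(y)-\ell$. Let $g$ be the gradient at $y$, and let $H$ be the Hessian up to a constant factor. The Newton equation says that $g+Hh$ is a negative multiple of $Qh$. We will see that if $\norm h\le1$, then $g+Hh$ is also the slope of a \emph{global} affine lower bound on $f$. This lets us compare $y+h$ with any point $v$ of the level set, however distant. The outcome is that each step either reaches the level set or lowers $\norm{y-v}^2$ by a constant, up to an error that telescopes.

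\subsection{Adding Momentum}

Let $x$ be the last accepted point, and suppose $f(x)>2f(\xstar)$. By convexity, the target $v=(1-\gamma)x+\gamma\xstar$ lies below the level $\ell=(1-\gamma/2)f(x)$. A second point $y$ chases $v$ by Newton steps. When a step comes close to the level, we accept its endpoint as the new $x$. This moves $v$. We do not know $v$, but we do know its displacement, so we move $y$ by the same vector and lose no progress.

If $x$ starts within distance $R$ of $\xstar$, then $\norm{y-v}^2$ starts at no more than $\gamma^2R^2$. If $f(x)$ starts within a factor $\mathrm{poly}(m)$ of $f(\xstar)$, then only $\widetilde O(1/\gamma)$ points are accepted. The total is $\widetilde O(\gamma^2R^2+1/\gamma)$ steps, which is $\widetilde O(R^{2/3})$ for $\gamma=R^{-2/3}$.

\subsection{The Geometry and the Algorithm}

The Newton step needs $\norm{A_ih}_2\le\norm h_M$ for every $i$, while the distance to travel is $R=O(p\sqrt{\norm w_1})$. We find suitable weights with $\norm w_1=\widetilde O(\min\{d,m\})$, and then $R^{2/3}$ is the claimed rate. Algorithm~\ref{alg:main} works in phases, each halving an upper bound $\Delta$ on $F(x)-\opt$. The phases supply the warm start and remove any need to know $\opt$.

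\begin{algorithm}[H]
\caption{\textsf{RobustRegression}: solves \eqref{eq:objective} to within a factor $1+\eps$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the weights $w$ of Lemma~\ref{lem:weights}.
\State $x\gets(A^\top A)^{-1}A^\top b$ and $\Delta\gets F(x)$
\While{$\Delta>\eps F(x)/2$}
    \State $c\gets\max\{F(x),\Delta\}$ and $p\gets8(c/\Delta)\log(2m)$ \Comment{these define $f$ and $Q$ by \eqref{eq:surrogate}}
    \State $R\gets8p\sqrt{\norm w_1}$ and $\Lambda\gets9\log(2m)$
    \State $x\gets\textsf{Accelerate}(x,R,\Lambda)$ and $\Delta\gets\Delta/2$ \Comment{Algorithm~\ref{alg:accelerate}}
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\section{Block Weights by Doubling}\label{sec:weights}

Start with $w_i=1/m$ for all $i$, and repeat the following round $\lceil\log_2m\rceil$ times. Using the current $M$, compute all the numbers $\sigma_i=\operatorname{tr}(A_iM^{-1}A_i^\top)$. Then replace $w_i$ by $\min\{2w_i,1\}$ for every $i$ with $\sigma_i>1$. A round is one leverage score computation, because $w_i\sigma_i$ is the total leverage score of group $i$ in the matrix with blocks $\sqrt{w_i}A_i$.

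\begin{lemma}\label{lem:weights}
The final weights satisfy $1\le\norm w_1\le\min\{m,\,1+d\lceil\log_2m\rceil\}$ and
\begin{equation}\label{eq:cover}
    \norm{A_ih}_2\le\norm h_M\qquad\text{for all }i\in[m]\text{ and }h\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The total weight starts at $1$, and a round adds at most $\sum_iw_i\sigma_i=\operatorname{tr}(M^{-1}M)=d$. No weight exceeds $1$. This gives the bounds on $\norm w_1$.

Call group $i$ \emph{covered} if $A_i^\top A_i\preceq M$. Weights never decrease, so a covered group stays covered. If $i$ is uncovered, then $A_iM^{-1}A_i^\top$ has an eigenvalue above $1$, so $\sigma_i>1$. A group that is uncovered at the end was therefore updated in every round, and has $w_i=1$. But a group of weight $1$ is covered. Hence all groups end up covered, which is \eqref{eq:cover}.
\end{proof}

\section{A Newton Step Toward a Level Set}\label{sec:step}

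In this section and the next, fix $c>0$, $p\ge2$ and weights satisfying \eqref{eq:cover}. At a point $y$, let $r_i=A_iy-b_i$ and $s_i=c+\norm{r_i}_2^2$, and put
\[
    u_i=\frac{2p}{s_i}A_i^\top r_i,\quad
    C_i=\frac p{s_i}A_i^\top A_i,\quad
    H_i=2u_iu_i^\top+4C_i,\qquad
    g=\sum_is_i^pu_i,\quad H=\sum_is_i^pH_i .
\]
Thus $g=\nabla f(y)$ and $H\succeq0$. For a level $\ell$ with $0<\ell<f(y)$, let $\delta=f(y)-\ell$ and define
\begin{equation}\label{eq:step}
    \step(y,\ell)\coloneqq y+\frac h{\max\{1,\norm h\}},\qquad\text{where}\quad(H+2\delta Q)\,h=-g .
\end{equation}
For $\ell\ge f(y)$, let $\step(y,\ell)=y$. The goal of this section is Lemma~\ref{lem:step}.

\begin{lemma}[Progress of one step]\label{lem:step}
Let $v$ satisfy $f(v)\le\ell$, and let $z=\step(y,\ell)$. If $f(z)>\ell$, then also $f(y)>\ell$, and
\[
    \Phi(z)\le\Phi(y)-\frac12,\qquad\text{where}\quad
    \Phi(x)\coloneqq\norm{x-v}^2+4\log\Big(1-\frac\ell{f(x)}\Big).
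\]
\end{lemma}

Its proof uses a local upper bound and a global lower bound on $f$.

\begin{lemma}\label{lem:models}
Let $\norm h\le1$. Then $|g^\top h|\le f(y)/4$, and
\begin{align}
    f(y+h)&\le f(y)+g^\top h+\tfrac12h^\top Hh,\label{eq:upper}\\
    f(y+q)&\ge f(y)+(g+Hh)^\top q-2h^\top Hh\qquad\text{for every }q\in\R^d.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
Expanding the square shows that the $i$th term of $f(y+q)$ is
\[
    s_i^p\,(1+t/p)^p,\qquad\text{where}\quad t=u_i^\top q+q^\top C_iq>-p .
\]
We prove each claim for one group; multiplying by $s_i^p$ and summing then gives the lemma. Let $\alpha=u_i^\top h$ and $\beta=h^\top C_ih$, so that $h^\top H_ih=2\alpha^2+4\beta$. By \eqref{eq:cover}, $\norm{A_ih}_2\le\sqrt c/(4p)$. Since $s_i\ge2\sqrt c\,\norm{r_i}_2$ and $s_i\ge c$, we get $|\alpha|\le1/4$ and $0\le\beta\le1/(16p)$. The bound on $\alpha$ is the first claim.

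For \eqref{eq:upper}, take $q=h$. Then $t=\alpha+\beta\le1$, so
\[
    (1+t/p)^p\le e^t\le1+t+t^2=1+\alpha+\alpha^2+\beta(1+2\alpha+\beta)\le1+\alpha+\tfrac12h^\top H_ih .
\]

For \eqref{eq:lower}, let $X=(1+t/p)^{p/2}$ and $\rho=1+2\alpha\ge1/2$. Bernoulli's inequality gives $X\ge1+t/2$, so
\[
    (1+t/p)^p=X^2\ge2\rho X-\rho^2\ge1-4\alpha^2+\rho t\ge1-4\alpha^2+(1+2\alpha)u_i^\top q+\tfrac12q^\top C_iq .
\]
Expanding $(q-4h)^\top C_i(q-4h)\ge0$ gives $\frac12q^\top C_iq\ge4h^\top C_iq-8\beta$. As $H_ih=2\alpha u_i+4C_ih$, we conclude that $(1+t/p)^p\ge1+(u_i+H_ih)^\top q-2h^\top H_ih$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $f(y)>\ell$, since otherwise $z=y$. With $h$ as in \eqref{eq:step}, let
\[
    N\coloneqq-g^\top h=h^\top Hh+2\delta\norm h^2,\qquad\theta\coloneqq1/\max\{1,\norm h\}.
\]
Applying \eqref{eq:upper} to $\theta h$ gives $f(z)\le f(y)-\theta N+\theta^2N/2\le f(y)-\theta N/2$. If $\norm h>1$, then $\theta N/2\ge\delta\norm h>\delta$, which contradicts $f(z)>\ell$. Hence $\norm h\le1$, and
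\begin{equation}\label{eq:descent}
    z=y+h,\qquad f(z)\le f(y)-N/2,\qquad N\le f(y)/4,
\end{equation}
where the last inequality is the first claim of Lemma~\ref{lem:models}.

Next, apply \eqref{eq:lower} with $q=v-y$. Since $g+Hh=-2\delta Qh$ and $f(v)\le f(y)-\delta$, it gives $2\delta\,h^\top Q(v-y)\ge\delta-2h^\top Hh$. Therefore
\begin{equation}\label{eq:distance}
    \norm{z-v}^2-\norm{y-v}^2=\norm h^2-2h^\top Q(v-y)\le-1+\norm h^2+\frac{2h^\top Hh}\delta\le-1+\frac{2N}\delta .
\end{equation}

Finally, $\psi(t)=4\log(1-\ell/t)$ is increasing and concave for $t>\ell$, with $\psi'(t)=4/(t-\ell)-4/t$. By \eqref{eq:descent},
\begin{equation}\label{eq:log}
    \psi(f(z))-\psi(f(y))\le-\frac N2\,\psi'(f(y))=-\frac{2N}\delta+\frac{2N}{f(y)}\le-\frac{2N}\delta+\frac12 .
\end{equation}
Adding \eqref{eq:distance} and \eqref{eq:log} proves the lemma.
\end{proof}

\section{Acceleration by Counting Steps}\label{sec:accelerate}

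Algorithm~\ref{alg:accelerate} adds momentum to the step \eqref{eq:step}. Each iteration solves at most one linear system.

\begin{algorithm}[H]
\caption{$\textsf{Accelerate}(x_0,R,\Lambda)$: finds $x$ with $f(x)\le2f(\xstar)$}\label{alg:accelerate}
\begin{algorithmic}[1]
\State $\gamma\gets R^{-2/3}$, \ $T\gets\lceil40\Lambda\gamma^{-1}\log(4/\gamma)\rceil$, \ $x\gets x_0$, \ $y\gets x_0$
\For{$T$ iterations}
    \State $\ell\gets(1-\gamma/2)f(x)$ and $z\gets\step(y,\ell)$
    \If{$f(z)\le(1-\gamma/4)f(x)$}
        \State $y\gets y+(1-\gamma)(z-x)$, and then $x\gets z$ \Comment{serious step}
    \Else
        \State $y\gets z$ \Comment{null step}
    \EndIf
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The next lemma does not require $\xstar$ to minimize $f$.

\begin{lemma}\label{lem:accelerate}
Let $R,\Lambda\ge1$. If $\norm{x_0-\xstar}\le R$ and $f(x_0)\le e^\Lambda f(\xstar)$, then Algorithm~\ref{alg:accelerate} returns $x$ with $f(x)\le2f(\xstar)$.
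\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:accelerate}]
Suppose not. Since $f(x)$ never increases, $f(x)>2f(\xstar)$ holds throughout. If there are $S$ serious steps, then $2<e^{\Lambda-\gamma S/4}$, and so $S+1\le4\Lambda/\gamma$.

At each moment, let $v=(1-\gamma)x+\gamma\xstar$. By convexity, $f(v)\le(1-\gamma/2)f(x)=\ell$. We follow the quantity $\norm{y-v}^2$, which is initially at most $\gamma^2R^2=1/\gamma$.

A serious step adds the same vector $(1-\gamma)(z-x)$ to $y$ and to $v$, so it does not change $\norm{y-v}^2$.

Now consider a maximal run of $j$ consecutive null steps. During the run, $x$, $v$ and $\ell$ are fixed, and every step has $f(z)>(1-\gamma/4)f(x)>\ell$. By Lemma~\ref{lem:step}, $\Phi(y)$ falls by at least $j/2$. The number $1-\ell/f(y)$ inside $\Phi$ is at most $1$ before the run, and at least $1-\frac{1-\gamma/2}{1-\gamma/4}\ge\gamma/4$ after it. Hence the run changes $\norm{y-v}^2$ by at most $4\log(4/\gamma)-j/2$.

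There are at most $S+1$ runs, containing $T-S$ steps in all. The final value of $\norm{y-v}^2$ is nonnegative, so
\[
    0\le\frac1\gamma+4(S+1)\log\frac4\gamma-\frac{T-S}2 .
\]
This gives $T\le\gamma^{-1}\big(2+4\Lambda+32\Lambda\log(4/\gamma)\big)\le38\Lambda\gamma^{-1}\log(4/\gamma)$, contradicting the choice of $T$.
\end{proof}

\section{Minimizing the Distributionally Robust Loss}\label{sec:robust}

\subsection{Analysis of Algorithm~\ref{alg:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}, deterministic algorithm]
\textbf{Correctness.} We show that $F(x)\le\opt+\Delta$ whenever the loop condition is tested. This holds initially. Suppose it holds at the start of a phase. Then $c\ge\Delta>0$ and $p\ge2$, and we check the hypotheses of Lemma~\ref{lem:accelerate}. For each $i$, we have $\norm{A_i(x-\xstar)}_2\le\sqrt{F(x)}+\sqrt{\opt}\le2\sqrt c$, so
\[
    \norm{x-\xstar}\le\frac{4p}{\sqrt c}\cdot2\sqrt{c\norm w_1}=R .
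\]
By \eqref{eq:sandwich},
\[
    \frac{f(x)}{f(\xstar)}\le m\Big(\frac{c+\opt+\Delta}{c+\opt}\Big)^p\le m\,e^{p\Delta/c}=m(2m)^8\le e^\Lambda .
\]
The phase therefore produces $x'$ with $f(x')\le2f(\xstar)$. By \eqref{eq:sandwich} again, $c+F(x')\le(2m)^{1/p}(c+\opt)$. Using $\opt\le c$, and $e^t-1\le2t$ for $0\le t\le1$, we get
\[
    F(x')-\opt\le2c\,\big(e^{\Delta/(8c)}-1\big)\le\Delta/2,
\]
as required. At termination $\Delta\le\eps F(x)/2$, so $F(x)\le\opt/(1-\eps/2)\le(1+\eps)\opt$.

\textbf{Number of solves.} The initial least squares solution satisfies
\[
    F(x)\le\norm{Ax-b}_2^2\le\norm{A\xstar-b}_2^2\le m\,\opt .
\]
The loop has stopped by the time $\Delta\le\eps\,\opt/2$, so there are at most $\lceil\log_2(2m/\eps)\rceil$ phases. In every phase $c/\Delta\le2/\eps$, and hence $R=O(\sqrt{\norm w_1}\log(m)/\eps)$. A phase costs $O(\Lambda R^{2/3}\log(4R))$ solves. Since $\norm w_1\le m$, the total is
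\begin{equation}\label{eq:total}
    O\Big(\norm w_1^{1/3}\,\eps^{-2/3}\log^{5/3}(m)\log^2(m/\eps)\Big).
\end{equation}
By Lemma~\ref{lem:weights}, $\norm w_1=O(\min\{d,m\}\log m)$, which gives \eqref{eq:ours}.

\textbf{Form of the systems.} The matrix in \eqref{eq:step} is $H+2\delta Q=A^\top BA$, where $B$ is block-diagonal with $i$th block
\[
    8p^2s_i^{p-2}\,r_ir_i^\top+\Big(4p\,s_i^{p-1}+\frac{32\delta p^2w_i}c\Big)I_{n_i}.
\]
Apart from this solve, an iteration uses $O(1)$ products with $A$ and $A^\top$ and $O(n+d)$ scalar operations.
\end{proof}

\subsection{Avoiding Leverage Score Computations}

\begin{proof}[Proof of Theorem~\ref{thm:main}, randomized variant]
Run the procedure of Section~\ref{sec:weights} for $K=\lceil16\log(2m)\rceil$ rounds, with $\sigma_i$ replaced by $\norm{A_i\zeta}_2^2$. Here $\zeta=M^{-1}\sum_j\sqrt{w_j}A_j^\top\xi_j$, where the $\xi_j\in\R^{n_j}$ are independent standard Gaussian vectors, drawn afresh in each round. A round costs one solve, and $\zeta\sim\mathcal N(0,M^{-1})$. Thus $\E\norm{A_i\zeta}_2^2=\sigma_i$, and as before $1\le\norm w_1\le m$ and $\E\norm w_1\le1+Kd$.

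Fix $i$. Let $Y=1/w_i$ while $i$ is uncovered, and $Y=0$ afterwards. While $i$ is uncovered, $A_i\zeta$ has variance above $1$ in some direction, so $\norm{A_i\zeta}_2>1$ with probability at least $1/4$. In that event $Y$ is halved or becomes $0$, and $Y$ never increases. After $K$ rounds, $\E Y\le m(7/8)^K\le1/(4m)$. An uncovered group has $Y\ge1$, so by Markov's inequality and a union bound, \eqref{eq:cover} holds with probability at least $3/4$.

The correctness proof uses \eqref{eq:cover} only for multiples of the Newton directions $h$ computed in \eqref{eq:step}. So we test $\max_i\norm{A_ih}_2\le\norm h_M$ for each such $h$, and restart with fresh weights if a test fails. Any output is then correct, and the expected number of attempts is at most $4/3$. An attempt costs at most $K$ plus \eqref{eq:total} solves, whether or not \eqref{eq:cover} holds. Since $\E\big[\norm w_1^{1/3}\big]\le(\E\norm w_1)^{1/3}$, the expected total is \eqref{eq:ours}.
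\end{proof}

\end{document}
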